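\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\real}{\mathbb{R}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\BA}{\mathbf{A}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\BY}{\mathbf{Y}}
\newcommand{\BZ}{\mathbf{Z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator*{\argmin}{arg\,min}

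\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\Large\bf Superconvergence of Optimal Control Solutions and Quantities of Interest with Respect to Component Functions:\\ Mean-Square Bounds under a Rank Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work bounds the error that a surrogate for a state/control-dependent component function causes in the state, the costate, and a quantity of interest of an optimal control problem. For a surrogate with small value error $\eps_0$ and derivative error $\eps_1\ge\eps_0$, existing sensitivity bounds are of order $\eps_1$. It is shown that, near a nondegenerate extremal of a smooth problem with inactive control constraints, and under a rank condition on the inputs of the component function, the root-mean-square error over initial states and linear terminal costs is $O(\sqrt{\eps_0\eps_1})$ up to a logarithm. The bound holds for the nonlinear problem. The surrogate must have bounded second derivatives in its state inputs, apart from kinks like those of a multilinear lookup table. Rank conditions of higher order give smaller gains, and the exact exponent is found for time-invariant linear quadratic problems with the component function added to the running cost. For tables of spacing $h$ with at most one control input, whose inputs have only nondegenerate turning points, the error is $O(h^{3/2})$ without any averaging. This rate is attained.
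\end{abstract}

\section{Introduction}\label{sec:intro}

We bound the error in the solution of an optimal control problem (OCP), and in a quantity of interest (QoI), when an expensive component function $\bg_*$ of the model is replaced by a surrogate $\widehat\bg$. Our starting point is the work of Cangelosi and Heinkenschloss \cite{CH}. They prove that the solution is Fr\'echet differentiable with respect to the component function in a norm with three derivatives, and they bound the linearized QoI error by weighted integrals of the errors in $\widehat\bg$ and in its first derivatives. In \cite{CH2} this bound steers the refinement of kernel surrogates.

If the value error is at most $\eps_0$ and the derivative error is at most $\eps_1$, that bound is of order $\eps_0+\eps_1$. Classical stability theory gives the same order for the nonlinear problem, and the order $\sqrt{\eps_0}$ from values alone; see \cite{DH}, \cite[Sec.~4.4]{BS}. An interpolant of data with spacing $h$ typically has $\eps_1\approx\eps_0/h$, so these results suggest that optimization loses a full order of accuracy. Moreover, the simplest surrogate, a multilinear lookup table, is not differentiable and is not covered by \cite{CH}. Tabular data are a well-known difficulty in trajectory optimization \cite{Betts}. We show that, under a checkable rank condition, only half an order is lost for most boundary data, for tables as well as for smooth surrogates.

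On $I:=(t_0,t_f)$ we consider the OCP
\begin{subequations}\label{eq:OCP}
\begin{align}
\min_{\bx,\bu}\quad &\varphi\big(\bx(t_f)\big)+\eta^T\bx(t_f)+\int_I l\big(t,\bx(t),\bu(t),\bg(t,\by(t))\big)\,dt\\
\mbox{s.t.}\quad &\bx'(t)=\bff\big(t,\bx(t),\bu(t),\bg(t,\by(t))\big),\quad \bu(t)\in U,\qquad\mbox{almost all (a.a.) }t\in I,\\
&\bx(t_0)=x_0,
\end{align}
\end{subequations}
and the QoI
\begin{equation}\label{eq:QoI}
q:=\phi\big(\bx(t_f)\big)+\int_I\ell\big(t,\bx(t),\bu(t),\bg(t,\by(t))\big)\,dt .
\end{equation}
Here $\by=(S_x\bx,S_u\bu)\in\real^m$, $m\ge1$, collects the inputs of the component function $\bg$. The matrices $S_x$ and $S_u$ select some, all, or none of the coordinates of $\bx\in\real^{n_x}$ and $\bu\in\real^{n_u}$. We call $\theta=(x_0,\eta)$ a \emph{mission}. If $\varphi$ is a squared distance to a target, varying $\theta$ amounts to varying the start and the target. One surrogate is used for all missions.

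All results are local. They concern missions near one for which the smooth true problem has a nondegenerate extremal with control in the interior of $U$, and surrogates with small $\eps_0\le\eps_1$. The gain is governed by a Kalman-type index $k$ of the inputs, defined in Assumption~\ref{as:index}. The index is one precisely when $\by(t)$ and $\by'(t)$ can be varied independently, to first order, by changing the mission. This holds for the hypersonic vehicle model of \cite{CH}. We prove the following.
\begin{enumerate}
\item Let $k=1$, and let the surrogate have bounded curvature in its state inputs, apart from table-like kinks. Then the root-mean-square error of the state, the costate, and the QoI over missions is at most
\begin{equation}\label{eq:intro-main}
C\sqrt{\eps_0\eps_1}\,\log^{3/2}(2\eps_1/\eps_0).
\end{equation}
Every finite index gives a power gain over $\eps_1$ (Theorem~\ref{thm:main}). If $k=1$ and only $\eps_0$ and a bound on the curvature in the state inputs are known, the order is $\eps_0^{3/4}$ up to the logarithm (Corollary~\ref{cor:rates}).

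\item With finite index but without any curvature condition, a smaller power gain remains for the terminal state of global minimizers, provided the reference extremal is the unique global minimizer and the dynamics grow at most linearly (Theorem~\ref{thm:lipschitz}).

\item For a multilinear table of spacing $h$ with at most one control input, the error is $O(h^{3/2})$ for each single mission, if the inputs are independent and have only nondegenerate turning points (Theorem~\ref{thm:table}).

\item The powers in \eqref{eq:intro-main} and the rate $h^{3/2}$ are attained, and the mean over missions cannot be replaced by a maximum (Section~\ref{sec:ex-table}). For time-invariant linear quadratic problems with $\bg$ added to the running cost, and for $\eps_1^2\le\eps_0$, the worst-case order is $\eps_1(\eps_0/\eps_1)^{1/(2k)}$, up to the logarithm. For $k=\infty$ there is no gain (Theorem~\ref{thm:lower}).
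\end{enumerate}

The linear mechanism behind the gain is classical. Integration along a sufficiently rich family of curves gains half a derivative, as is known for generalized Radon transforms \cite{GS} and velocity averages \cite{GLPS}, \cite{GG}. Lemma~\ref{lem:averaging} below is a variant of these results, proved with the Fourier argument of \cite{GLPS} and the div--curl identity \cite{Murat}. Square-root errors in the mean over initial data also occur in Neishtadt's theory of averaging through resonances \cite[Ch.~6]{AKN}. Maximal functions were used for the stability of rough flows in \cite{CD}, and integration along trajectories was used for rough Hamiltonian flows in \cite{CJ}. These last works treat initial value problems.

The new step is the passage to a nonlinear, nonsmooth boundary value problem. Linearization does not suffice, because the second derivatives of the surrogate error are not small. The surrogate problem may have many extremals, and its controls may jump. We eliminate the control exactly and write the resulting perturbation of the Hamiltonian as a difference of semiconcave functions. The oscillation of the gradient of a semiconcave function is bounded by a \emph{signed} average of that gradient. Cancellation in time therefore survives the nonlinearity, and all nearby extremals are controlled at once.

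Section~\ref{sec:sensitivity} develops this analysis, Section~\ref{sec:error} derives the error estimates, and Section~\ref{sec:examples} contains the examples and lower bounds.

{\bf Notation.}
We write $\|\cdot\|$ for Euclidean and induced norms, $\|\cdot\|_\infty$ for the supremum over $\overline I$, and $\cB_r(a)$ for a closed ball. The mean value over a set is denoted by $\avg$, and Clarke's generalized gradient by $\partial$. A function $v$ on a ball is \emph{$\Lambda$-semiconcave} if $v-\frac\Lambda2\|\cdot\|^2$ is concave; then $\partial v$ is its superdifferential. We set $N:=2n_x$ and $\JJ(p_x,p_\lambda):=(p_\lambda,-p_x)$ on $\real^N$. Constants $c,C>0$, and those implied by $O(\cdot)$, depend only on the true problem, the QoI, and the reference extremal, unless stated otherwise.

\section{Sensitivity Analysis}\label{sec:sensitivity}

Section~\ref{sec:setting} states the assumptions, and Section~\ref{sec:hamiltonian} eliminates the control. Section~\ref{sec:stability} bounds the nonlinear error by integrals along extremals of the true problem. Section~\ref{sec:averaging} estimates these integrals in the mean.

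\subsection{Problem Setting}\label{sec:setting}

Throughout, $U\subset\real^{n_u}$ is compact, the functions $\varphi,\phi,l,\ell,\bff,\bg_*$ are of class $C^\infty$ for $t\in\overline I$, and $\bg_*$ and its derivatives are bounded. Only a bounded set of inputs is ever visited, so global bounds on $\bg_*$ and on the surrogate are merely a convenience.

For $z=(x,\lambda)$ let $H^{\bg}(t,z,u):=l+\lambda^T\bff$, evaluated at $\big(t,x,u,\bg(t,S_xx,S_uu)\big)$. We abbreviate $H:=H^{\bg_*}$ and $\widehat H:=H^{\widehat\bg}$. Derivatives of $H$ include the dependence through $\bg_*$.

A surrogate can destroy convexity in the control, so we admit relaxed controls \cite{Warga}. These are measurable families $\mu=(\mu_t)$ of probability measures on $U$, against which $\bff$, $l$, and $\ell$ are averaged. Ordinary controls are Dirac measures. An \emph{extremal} for $\bg$ and $\theta$ is a Lipschitz function $\bz=(\bx,\blambda)$ together with a relaxed control such that, for a.a.\ $t$,
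\begin{subequations}\label{eq:extremal}
\begin{gather}
\operatorname{supp}\mu_t\subset\argmin_{U}H^{\bg}(t,\bz(t),\cdot),\qquad
\bx'=\int_U\bff\,d\mu_t,\qquad
-\blambda'\in\partial_x\int_U H^{\bg}\,d\mu_t,\\
\bb\big(\bz(t_0),\bz(t_f)\big):=\Big(\bx(t_0),\ \blambda(t_f)-\nabla\varphi\big(\bx(t_f)\big)\Big)=\theta .
\end{gather}
\end{subequations}

\begin{assumption}\label{as:regular}
For a mission $\overline\theta$, the true problem has an extremal $(\overline\bz,\overline\bu)$ with these properties:
\begin{itemize}
\item[(i)] For every $t\in\overline I$, $\overline\bu(t)$ is the only minimizer of $H(t,\overline\bz(t),\cdot)$ over $U$. It is an interior point of $U$, and $H_{uu}$ is positive definite there.
\item[(ii)] The homogeneous linearization of \eqref{eq:extremal} at this extremal has only the zero solution.
\end{itemize}
\end{assumption}

Condition (ii) follows from the usual second-order sufficient condition, as in \cite[Sec.~2]{CH}. By (i), compactness, and the Implicit Function Theorem, there is a tube $\|z-\overline\bz(t)\|\le\rho_1$ on which the minimizer $\bu_*(t,z)$ is unique, smooth, and interior, and
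\begin{equation}\label{eq:growth}
H(t,z,u)\ge\cH(t,z)+c\,\|u-\bu_*(t,z)\|^2\quad\mbox{for } u\in U,\qquad \cH:=\min_U H .
\end{equation}
On this tube put $\by_*(t,z):=(S_xx,S_u\bu_*(t,z))$.

Let $\BZ_t(a)$ solve $\bz'=\JJ\nabla_z\cH(t,\bz)$, $\bz(t_0)=a$, for $a$ in a small ball $\cB:=\cB_{r_0}(\overline a)$ around $\overline a:=\overline\bz(t_0)$. The inputs along this true extremal, and its mission, are
\[
\BY_t(a):=\by_*\big(t,\BZ_t(a)\big),\qquad \vartheta(a):=\bb\big(a,\BZ_{t_f}(a)\big).
\]
Condition (ii) says that $D\vartheta(\overline a)$ is invertible, so $\vartheta$ is a bi-Lipschitz diffeomorphism on $\cB$ if $r_0$ is small. We denote the true extremal and its QoI for the mission $\theta=\vartheta(a)$ by $\bz(\cdot\,;\theta)$ and $q(\theta)$.

\begin{assumption}\label{as:index}
\begin{itemize}
\item[(i)] The inputs are independent: $D\BY_t(\overline a)$ has rank $m$ for all $t\in\overline I$.
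\item[(ii)] Let $\Pi_t(a)$ be the orthogonal projector onto $\ker D\BY_t(a)$. There is an integer $k$ such that, for every $t\in\overline I$ and $\kappa\in\real^N$,
\[
\partial_t^j\Pi_t(\overline a)\,\kappa=0\ \mbox{ for } j=0,\dots,k\quad\Longrightarrow\quad\kappa=0 .
\]
\end{itemize}
\end{assumption}

The smallest such $k$ is the \emph{index}; we set $k=\infty$ if there is none. Since $m\ge1$, we have $k\ge1$. Informally, a finite index means that no function of time and the inputs is conserved along the true extremals. Let $\BA(t)$ and $\BB(t)$ be the total derivatives of the true dynamics with respect to $x$ and $u$ along the reference extremal.

\begin{lemma}\label{lem:criterion}
Assumption~\ref{as:index} holds with $k=1$ if and only if $a\mapsto(\BY_t(a),\partial_t\BY_t(a))$ has rank $2m$ at $\overline a$ for all $t$. This is the case if, for all $t$, the matrix $(\BB,\ \BA\BB-\BB')$ has independent columns and the rows of $S_x$ and $S_x\BA$ together are independent.
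\end{lemma}

\begin{proof}
Both conditions include Assumption~\ref{as:index}~(i). We have $\Pi_t\kappa=0$ exactly when $\kappa=D\BY_t^Tp$ for some $p$. Differentiating $\Pi_tD\BY_t^T=0$ then gives $\partial_t\Pi_t\,\kappa=-\Pi_t(\partial_tD\BY_t)^Tp$. This vanishes exactly when $(\partial_tD\BY_t)^Tp$ lies in the range of $D\BY_t^T$, which proves the equivalence.

Solutions of the linearized differential equations satisfy
\[
H_{uu}\delta\bu=-\BB^T\delta\blambda-H_{ux}\delta\bx,\qquad
H_{uu}\delta\bu'=(\BA\BB-\BB')^T\delta\blambda+\mbox{terms linear in }(\delta\bx,\delta\bu).
\]
At a given time $(\delta\bx,\delta\blambda)$ is arbitrary. By the first rank hypothesis, so is $(\delta\bx,\delta\bu,\delta\bu')$. By the second, so is $\big(S_x\delta\bx,\ S_x(\BA\delta\bx+\BB\delta\bu),\ S_u\delta\bu,\ S_u\delta\bu'\big)$.
\end{proof}

We take $r_0$ so small that the rank conditions in use hold throughout $\cB$. We then fix $\rho>0$ such that $\|z-\overline\bz(t)\|\le\rho$ implies $z\in\BZ_t(\cB_{r_0/40}(\overline a))$, and a ball $\Theta$ around $\overline\theta$ on which $\|\bz(\cdot\,;\theta)-\overline\bz\|_\infty\le\rho/2$. A \emph{nearby extremal} is an extremal $(\widehat\bz,\mu)$ of the surrogate problem for a mission in $\Theta$ with $\|\widehat\bz-\overline\bz\|_\infty\le\rho$. Its QoI, computed with $\widehat\bg$, is denoted by $\widehat q$.

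Next we describe the surrogates. Split $y=(\xi,\omega)$ into state and control inputs, and let $\Delta_d^2F(\xi):=F(\xi+d)+F(\xi-d)-2F(\xi)$.

\begin{assumption}\label{as:surrogate}
The error $\be:=\widehat\bg-\bg_*$ is measurable in $t$ and continuous in $y$. There are numbers $0<\eps_0\le\eps_1$ and $\Lambda\ge1$ such that, for a.a.\ $t$ and all other arguments:
\begin{itemize}
\item[(i)] $\|\be(t,y)\|\le\eps_0$.
\item[(ii)] $\be$ is $\eps_1$-Lipschitz in $\xi$, and $\|\be(t,\xi,\omega)-\be(t,\xi,\widetilde\omega)\|\le\eps_1\|\omega-\widetilde\omega\|+\eps_1^2$.
\item[(iii)] There is a scalar function $\psi(t,\xi)$, measurable in $t$ and $\eps_1$-Lipschitz in $\xi$, with $|\psi|\le\eps_0$ and
\[
\|\Delta_d^2\be(t,\cdot,\omega)(\xi)\|\le\Delta_d^2\psi(t,\cdot)(\xi)+\Lambda\|d\|^2 .
\]
\end{itemize}
\end{assumption}

The function $\psi$ accounts for kinks, and the curvature $\Lambda$ need not be small. We put
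\[
h:=\eps_0/\eps_1,\qquad L:=\log(2/h).
\]
We always assume that $\eps_1\le\eps_*$, where $\eps_*\le1$ is a small constant independent of $\Lambda$.

\begin{lemma}\label{lem:surrogates}
Assumption~\ref{as:surrogate} holds for errors that are measurable in $t$ and continuous in $y$ in the following cases.
\begin{itemize}
\item[(a)] $\|\be\|\le\eps_0$, $\|\be_y\|\le\eps_1$, and $\|\be_{\xi\xi}\|\le\Lambda$.
\item[(b)] $\|\be\|\le\eps_0$ and $\|\be_{\xi\xi}\|\le\Lambda$. Here one may take $\eps_1=2\sqrt{\Lambda\eps_0}$.
\item[(c)] $\widehat\bg(t,\cdot)$ is the multilinear interpolant of $\bg_*(t,\cdot)$ on a fixed tensor grid, not necessarily uniform, with spacings at most $h$. Here one may take $\eps_0=Ch^2$, $\eps_1=Ch$, and $\Lambda=C$.
\end{itemize}
\end{lemma}

\begin{proof}
In (a) and (b) take $\psi=0$. In (b), Taylor's formula gives $\|\be_\xi d\|\le2\eps_0+\Lambda\|d\|^2/2$, and hence $\|\be_\xi\|\le\eps_1$. The second part of (ii) holds because $2\eps_0\le\eps_1^2$.

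In (c), conditions (i) and (ii) are standard. For the $i$th input, with nodes $s_j$, define
\begin{equation}\label{eq:psi}
\psi_i(s):=(s-s_j)(s_{j+1}-s)\qquad\mbox{for } s\in[s_j,s_{j+1}].
\end{equation}
Then $\psi_i''=-2$ between nodes, and $\psi_i'$ jumps upward by $s_{j+1}-s_{j-1}$ at $s_j$. The second derivatives of $\be$ are bounded inside the cells. Across the plane $y_i=s_j$ only $\partial_i\be$ jumps, by at most $\frac12(s_{j+1}-s_{j-1})\sup\|\partial_i^2\bg_*\|$. Let $\psi$ be a large multiple of $\sum_i\psi_i(\xi_i)$, summed over the state inputs, and let $\Lambda$ be large. For every unit vector $n$, the function $\psi+n^T\be+\frac\Lambda2\|\xi\|^2$ is then convex along every line in $\xi$ that meets the grid planes one at a time. By continuity it is convex, which gives (iii).
\end{proof}

\subsection{Perturbation of the Minimized Hamiltonian}\label{sec:hamiltonian}

For $a\in\cB$ define
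\[
M(t,z):=\min_U\widehat H(t,z,\cdot)-\cH(t,z),\qquad v_t(a):=M\big(t,\BZ_t(a)\big).
\]
To a nearby extremal we attach the path $\ba(t):=\BZ_t^{-1}(\widehat\bz(t))$, which would be constant for an exact model. The next lemma shows that $v_t$ can vary rapidly only in directions that change the inputs.

\begin{lemma}\label{lem:hamiltonian}
Let Assumptions~\ref{as:regular}, \ref{as:index}~(i), and~\ref{as:surrogate} hold. Then $v_t=v_t^1-v_t^2$, where each $v_t^\iota$, $\iota=1,2$, is measurable in $t$, is $C\Lambda$-semiconcave on $\cB$, and satisfies almost everywhere
\begin{equation}\label{eq:three-bounds}
|v_t^\iota|\le C\eps_0,\qquad\|\nabla v_t^\iota\|\le C\eps_1,\qquad\|\Pi_t\nabla v_t^\iota\|\le C\eps_0 .
\end{equation}
Every nearby extremal, with mission $\theta$, satisfies
\begin{gather}
\ba'(t)\in\JJ\big(\partial v_t^1(\ba(t))-\partial v_t^2(\ba(t))\big)\quad\mbox{for a.a. }t,\label{eq:inclusion}\\
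|\widehat q-q(\theta)|\le C\big(\|\widehat\bz-\bz(\cdot\,;\theta)\|_\infty+\eps_0\big).\label{eq:qoi-by-z}
\end{gather}
\end{lemma}

\begin{proof}
Write $\widehat H(t,z,u)=G\big(t,z,u,\be(t,S_xx,S_uu)\big)$, where $G$ is smooth and $G(t,z,u,0)=H(t,z,u)$. Below, derivatives of $H$ are evaluated at $u=\bu_*(t,z)$.

\emph{Step 1: the control.} Let $u$ minimize $\widehat H(t,z,\cdot)$, and put $w:=u-\bu_*(t,z)$ and $E:=\widehat H-H$. By \eqref{eq:growth},
\[
c\|w\|^2\le E(t,z,\bu_*)-E(t,z,u)\le C\min\{\eps_0,\ \eps_1\|w\|+\eps_1^2\}.
\]
Thus $\|w\|^2\le C\eps_0$ and $\|w\|\le C\eps_1$. In particular, $u$ is interior. Stationarity in the control coordinates that are not inputs shows that $G_u$ lies in the range of $S_u^T$. Since $G_u=H_{uu}w+O(\eps_0)$,
\begin{equation}\label{eq:w}
H_{uu}w=-S_u^Tp_\omega+O(\eps_0)\qquad\mbox{for some } p_\omega=O(\eps_1).
\end{equation}
Using $D_z\bu_*=-H_{uu}^{-1}H_{uz}$, we obtain
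\begin{equation}\label{eq:Gz}
G_z=\nabla_z\cH+H_{zu}w+O(\eps_0)=\nabla_z\cH+(S_uD_z\bu_*)^Tp_\omega+O(\eps_0).
\end{equation}

\emph{Step 2: gradients.} Let $\nu$ be a probability measure on the minimizers at $(t,z)$. Put $H_\nu:=\int\widehat H(t,\cdot,u)\,d\nu(u)$, and let
\begin{equation}\label{eq:pi}
\pi\in\partial_xH_\nu(z)\times\{\nabla_\lambda H_\nu(z)\}.
\end{equation}
At a point where $H_\nu$ is differentiable in $x$, the vector $\nabla_xH_\nu-\int G_x\,d\nu$ annihilates $\ker S_x$ and has norm $O(\eps_1)$. These properties pass to limits and convex hulls. Averaging \eqref{eq:w} and \eqref{eq:Gz} therefore gives $p=(p_\xi,p_\omega)=O(\eps_1)$ with
\begin{equation}\label{eq:structure}
\pi-\nabla_z\cH=(D_z\by_*)^Tp+O(\eps_0),\qquad\int w\,d\nu=-H_{uu}^{-1}S_u^Tp_\omega+O(\eps_0).
\end{equation}
The Lipschitz function $\cH+M$ lies below $H_\nu$ and touches it at $z$. Its gradient, where it exists, is thus of the form \eqref{eq:pi}. Hence $\nabla v_t=D\BY_t^Tp+O(\eps_0)$. Together with $|M|\le C\eps_0$, this gives \eqref{eq:three-bounds} for $v_t$.

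\emph{Step 3: semiconcavity.} Let $K$ bound the derivative of $G$ in its last argument, and regard $\psi(t,S_xx)$ as a function of $z$. Since $\be$ is $1$-Lipschitz in $\xi$, Taylor's formula and Assumption~\ref{as:surrogate}~(iii) give, for second differences in $z$,
\[
\Delta_d^2\widehat H\le K\|\Delta_d^2\be\|+C\|d\|^2\le K\Delta_d^2\psi+C\Lambda\|d\|^2,\qquad-\Delta_d^2\psi\le\Lambda\|d\|^2 .
\]
Minima and averages preserve semiconcavity. Thus $H_\nu-K\psi$, $M^1:=M-K\psi$, and $M^2:=-K\psi$ are $C\Lambda$-semiconcave. So are $v_t^\iota:=M^\iota(t,\BZ_t(\cdot))$, because the $M^\iota$ are uniformly Lipschitz and $\BZ_t$ is smooth. As $\psi$ depends only on the inputs, \eqref{eq:three-bounds} holds for both functions.

By the sum rule, $\partial_xH_\nu\subset\partial_x(H_\nu-K\psi)+K\partial_x\psi$. A partial supergradient of a semiconcave function extends to a full one, and here its $\lambda$-component must be $\nabla_\lambda H_\nu$. By the touching property, a supergradient of $H_\nu-K\psi$ at $z$ is also one of $\cH+M^1$. Hence
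\[
\pi-\nabla_z\cH\in\partial M^1-\partial M^2 .
\]
For an extremal we may take $\nu=\mu_t$ and $\pi=\JJ^{-1}\widehat\bz'(t)$. With $F:=\pi-\nabla_z\cH(t,\widehat\bz)$ we have $D\BZ_t\,\ba'=\JJ F$. The flow is symplectic, so $\ba'=\JJ\,D\BZ_t^TF$. This proves \eqref{eq:inclusion}.

\emph{Step 4: the QoI.} The matrix $D_z\by_*$ has full row rank. By \eqref{eq:structure}, $\int w\,d\mu_t$ is therefore a linear function of $F$ with smooth coefficients, up to $O(\eps_0)$. Since $\|w\|^2=O(\eps_0)$, the integrand of $\widehat q$ equals
\[
\ell_*(t,\widehat\bz)+\Gamma(t,\widehat\bz)^TF+O(\eps_0),
\]
where $\Gamma$ is smooth and $\ell_*(t,z)$ is the true integrand at the control $\bu_*(t,z)$. With $\bz=\bz(\cdot\,;\theta)$ we have $F=\JJ^{-1}(\widehat\bz-\bz)'+O(\|\widehat\bz-\bz\|)$. The function $t\mapsto\Gamma(t,\widehat\bz(t))$ is uniformly Lipschitz, so integration by parts gives \eqref{eq:qoi-by-z}.
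\end{proof}

\subsection{Stability of the OCP Solution}\label{sec:stability}

The right-hand side of \eqref{eq:inclusion} may be discontinuous. The following inequality replaces a Lipschitz estimate. It is essential that its last term carries no absolute value.

\begin{lemma}\label{lem:signed}
Let $v$ be Lipschitz and $\Lambda$-semiconcave on $\cB_{4r}(a_0)\subset\real^N$. Every supergradient $p$ at a point of $\cB_r(a_0)$ satisfies
\[
\Big\|p-\avg_{\cB_r(a_0)}\nabla v\Big\|\le C\Lambda r+\frac{2^{N+1}}{r}\avg_{a\in\cB_{4r}(a_0)}\nabla v(a)^T(a_0-a),
\]
where $C$ depends only on $N$.
\end{lemma}

\begin{proof}
Subtracting $\frac\Lambda2\|a-a_0\|^2$ from $v$ changes the terms involving $v$ by $O(\Lambda r)$. After scaling we may thus assume that $v$ is concave, $a_0=0$, and $r=1$. Choose $p_0\in\partial v(0)$ and put $\gamma(a):=v(0)+p_0^Ta-v(a)$. This function is convex and nonnegative, and $\gamma(a)\le\nabla\gamma(a)^Ta$. Therefore
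\[
\avg_{\cB_4(0)}\gamma\le\avg_{a\in\cB_4(0)}\nabla\gamma(a)^Ta=-\avg_{a\in\cB_4(0)}\nabla v(a)^Ta=:Q .
\]
Jensen's inequality on balls of radius two gives $\gamma\le2^NQ$ on $\cB_2(0)$. All subgradients of $\gamma$ on $\cB_1(0)$ then have norm at most $2^NQ$. Hence any two supergradients of $v$ on that ball differ by at most $2^{N+1}Q$.
\end{proof}

For an interval $J\subset\overline I$ set
\[
\Phi_J^\iota(a):=\int_Jv_t^\iota(a)\,dt ,
\]
and define
\begin{equation}\label{eq:Omega}
\Omega(a_0,r):=\sup_J\sum_{\iota=1}^2\bigg(\Big\|\avg_{\cB_r(a_0)}\nabla\Phi_J^\iota\Big\|+\frac1r\Big|\avg_{a\in\cB_{4r}(a_0)}\nabla\Phi_J^\iota(a)^T(a_0-a)\Big|\bigg).
\end{equation}
These quantities involve only extremals of the true problem.

\begin{theorem}\label{thm:stability}
Under the assumptions of Lemma~\ref{lem:hamiltonian} there is a constant $C_1\ge1$ with the following property. Consider a nearby extremal for the mission $\theta=\vartheta(a)$, and let $\delta:=\max_t\|\ba(t)-a\|$. Then
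\begin{equation}\label{eq:error-by-delta}
\|\widehat\bz-\bz(\cdot\,;\theta)\|_\infty+|\widehat q-q(\theta)|\le C(\delta+\eps_0).
\end{equation}
Moreover, if $0<r\le r_0/20$ and $\Omega(\ba(t),r)\le2^{-N-2}r$ for all $t\in\overline I$, then $\delta\le C_1\Lambda r$.
\end{theorem}

\begin{proof}
Estimate \eqref{eq:error-by-delta} follows from \eqref{eq:qoi-by-z} and the smoothness of the flow.

Suppose that $\ba$ stays in $\cB_r(a_0)$ on $J=[t_1,t_2]$, where $a_0=\ba(t_1)$. By \eqref{eq:inclusion} and Lemma~\ref{lem:signed}, for a.a.\ $t\in J$,
\[
\Big\|\ba'(t)-\JJ\avg_{\cB_r(a_0)}\nabla v_t\Big\|\le C\Lambda r+\frac{2^{N+1}}r\sum_{\iota=1}^2\avg_{\widetilde a\in\cB_{4r}(a_0)}\nabla v_t^\iota(\widetilde a)^T(a_0-\widetilde a).
\]
We integrate over $J$ and only then take absolute values on the right. This gives
\[
\|\ba(t_2)-\ba(t_1)\|\le C\Lambda r|J|+2^{N+1}\Omega(a_0,r)\le C\Lambda r|J|+r/2 .
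\]
Consequently, the path needs time at least $1/(2C\Lambda)$ to move a distance $r$ from any of its points. Counting successive exits from balls of radius $r$ yields $\max_t\|\ba(t)-\ba(t_0)\|\le C\Lambda r$.

The boundary conditions read $\bb\big(\ba(t_0),\BZ_{t_f}(\ba(t_f))\big)=\vartheta(a)$. Since $\vartheta$ is bi-Lipschitz,
\[
\|\ba(t_0)-a\|\le C\|\vartheta(\ba(t_0))-\vartheta(a)\|\le C\|\ba(t_f)-\ba(t_0)\|\le C\Lambda r .
\]
Adding the two bounds proves the claim.
\end{proof}

\subsection{Averaging over Missions}\label{sec:averaging}

We call the true problem \emph{linear quadratic} if, with $\bg=\bg_*$, the dynamics are affine and the running cost is quadratic in $(x,u)$. Define
\begin{equation}\label{eq:sigma}
\sigma:=\begin{cases}1/(2k),&\mbox{if $k=1$ or the true problem is linear quadratic},\\ 1/(4k),&\mbox{otherwise},\end{cases}
\end{equation}
and let $\cB':=\cB_{r_0/2}(\overline a)$.

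\begin{lemma}\label{lem:averaging}
Let Assumptions~\ref{as:regular}, \ref{as:index}, and~\ref{as:surrogate} hold. For $\iota=1,2$ and every interval $J\subset\overline I$,
\begin{equation}\label{eq:averaging}
\int_{\cB'}\|\nabla\Phi_J^\iota\|^2\,da\le C\,|J|\,\eps_1^2h^{2\sigma}L .
\end{equation}
The function $\cR(a):=\sup_J\sum_\iota\big\|\int_J\nabla v_t^\iota(a)\,dt\big\|$ satisfies
\begin{equation}\label{eq:maximal}
\|\cR\|_{L^2(\cB')}\le C\eps_1h^\sigma L^{3/2}.
\end{equation}
\end{lemma}

\begin{proof}
Only \eqref{eq:three-bounds} is used, and we drop the superscript $\iota$.

\emph{The case $k=1$.} For $s\ne t$ let $\mathbf E:=(\BY_s-\BY_t)/(s-t)$. By Lemma~\ref{lem:criterion} there is $\tau_0>0$ such that the derivative of $(\BY_t,\mathbf E)$ is uniformly surjective on $\cB$ for $|s-t|\le\tau_0$. Fix a coordinate $i$, with unit vector $n_i$. The pseudoinverse provides a vector field $V$, uniformly bounded in $C^1$, with $D\BY_tV=0$ and $D\mathbf E\,V=\partial_i\BY_s$. Then $W:=(s-t)n_i-V$ satisfies $D\BY_sW=0$. By \eqref{eq:three-bounds},
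\[
|V^T\nabla v_t|+|W^T\nabla v_s|\le C\eps_0 .
\]
Let $\chi\ge0$ be smooth, supported in the interior of $\cB$, and equal to one on $\cB'$. Integration by parts gives
\begin{align*}
(s-t)\int\chi\,\partial_iv_t\,\partial_iv_s
&=\int\chi\,(V^T\nabla v_t)\,\partial_iv_s+\int\chi\,\partial_iv_t\,(W^T\nabla v_s)\\
&\quad+\sum_j\int v_t\,\big(\partial_i(\chi W_j)\,\partial_jv_s-\partial_j(\chi W_j)\,\partial_iv_s\big).
\end{align*}
The second derivatives of $v_s$ have cancelled, so the identity extends to Lipschitz functions by mollification. Each term on the right is $O(\eps_0\eps_1)$. Hence, for $|J|\le\tau_0$,
\[
\int\chi\,\|\nabla\Phi_J\|^2\le C\int_J\int_J\min\Big\{\eps_1^2,\frac{\eps_0\eps_1}{|s-t|}\Big\}\,ds\,dt\le C|J|\,\eps_0\eps_1L .
\]
Longer intervals are split into a bounded number of pieces.

\emph{General $k$.} We use the sublevel set estimate \cite{CCW}: if $j\ge1$ and $|F^{(j)}|\ge c$ on an interval, then $\{|F|\le\tau\}$ has measure at most $C_j(\tau/c)^{1/j}$. By Assumption~\ref{as:index} and compactness, the set $\{t:\|\Pi_t(a_0)\kappa\|\le\tau\}$ thus has measure at most $C\tau^{1/k}$, uniformly over $a_0\in\cB$ and unit vectors $\kappa$. Summation over dyadic values of $\tau$ gives
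\begin{equation}\label{eq:sublevel}
\int_I\frac{dt}{\|\Pi_t(a_0)\kappa\|^2+\beta^2}\le C\beta^{1/k-2},\qquad0<\beta\le1 .
\end{equation}
Let $\beta:=\sqrt h$, $r:=r_0\sqrt h/4$, and $a_0\in\cB'$. Take a cutoff $\chi$ that equals one on $\cB_r(a_0)$, is supported in $\cB_{2r}(a_0)$, and has gradient $O(1/r)$. Then
\[
\|\nabla(\chi v_t)\|\le C\eps_1,\qquad
\|\Pi_t(a_0)\nabla(\chi v_t)\|\le C(\eps_0/r+r\eps_1)\le C\beta\eps_1 ,
\]
where the term $r\eps_1$ comes from freezing the projector at $a_0$. Let $F_t$ be the Fourier transform of $\chi v_t$. By the Cauchy--Schwarz inequality and \eqref{eq:sublevel},
\[
\|\kappa\|^2\Big|\int_JF_t(\kappa)\,dt\Big|^2\le C\beta^{1/k-2}\int_J\big(\|\Pi_t(a_0)\kappa\|^2+\beta^2\|\kappa\|^2\big)|F_t(\kappa)|^2\,dt .
\]
Plancherel's theorem yields $\int_{\cB_r(a_0)}\|\nabla\Phi_J\|^2\le C|J|\eps_1^2\beta^{1/k}r^N$. Covering $\cB'$ with $O(r^{-N})$ such balls proves \eqref{eq:averaging} with $\sigma=1/(4k)$. For a linear quadratic problem $\Pi_t$ does not depend on $a$, so the term $r\eps_1$ is absent. We may then take $r=r_0/4$ and $\beta=h$, which gives $\sigma=1/(2k)$.

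\emph{The supremum over intervals.} We use the Rademacher--Menshov argument. Choose $j_0\le CL$ with $2^{-j_0}\le h$. Every interval is a union of at most two dyadic subintervals of $\overline I$ from each level $j\le j_0$, and of at most two pieces of length at most $h|I|$. Thus
\[
\cR\le C\eps_1h+2\sum_{\iota=1}^2\sum_{j=0}^{j_0}\Big(\sum_{J\text{ of level }j}\|\nabla\Phi_J^\iota\|^2\Big)^{1/2},
\]
and \eqref{eq:maximal} follows from \eqref{eq:averaging}.
\end{proof}

\section{Error Estimates for the OCP Solution and the QoI}\label{sec:error}

\subsection{Mean-Square Error}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:regular} and~\ref{as:index} hold, and let $\sigma$ be given by \eqref{eq:sigma}. For every surrogate that satisfies Assumption~\ref{as:surrogate} with $\eps_1\le\eps_*$, there is a measurable function $\cD$ on $\Theta$ such that
\begin{equation}\label{eq:D}
\|\widehat\bz-\bz(\cdot\,;\theta)\|_\infty+|\widehat q-q(\theta)|\le\cD(\theta)
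\end{equation}
for every $\theta\in\Theta$ and every nearby extremal for $\theta$, and
\begin{equation}\label{eq:main}
\|\cD\|_{L^2(\Theta)}\le C\Lambda^{N+1}\,\eps_0^{\sigma}\,\eps_1^{1-\sigma}\log^{3/2}(2\eps_1/\eps_0).
\end{equation}
\end{theorem}

\begin{proof}
Extend $\cR$ by zero outside $\cB'$, and let $\cR^*(a):=\sup_{r>0}\avg_{\cB_r(a)}\cR$ be its Hardy--Littlewood maximal function. Let $a$ and $\delta$ be as in Theorem~\ref{thm:stability}. Our choice of neighborhoods gives $\delta\le r_0/20$.

Suppose that $\delta>0$, and set $r:=\delta/(2C_1\Lambda)$. The inequality $\delta\le C_1\Lambda r$ is false. By Theorem~\ref{thm:stability}, some $a_0\in\cB_\delta(a)$ therefore satisfies
\[
2^{-N-2}r<\Omega(a_0,r)\le C\avg_{\cB_{4r}(a_0)}\cR\le C\Big(\frac\delta r\Big)^N\avg_{\cB_{5\delta}(a)}\cR\le C\Lambda^N\cR^*(a).
\]
Hence $\delta\le C\Lambda^{N+1}\cR^*(a)$, and this also holds if $\delta=0$. By \eqref{eq:error-by-delta}, we may take
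\[
\cD(\theta):=C\Lambda^{N+1}\cR^*\big(\vartheta^{-1}(\theta)\big)+C\eps_0 .
\]
The maximal operator is bounded on $L^2$, the map $\vartheta$ is bi-Lipschitz, and $\eps_0\le\eps_1h^\sigma$. Thus \eqref{eq:maximal} gives \eqref{eq:main}.
\end{proof}

Lemma~\ref{lem:surrogates} turns this theorem into rates for specific surrogates.

\begin{corollary}\label{cor:rates}
Let Assumptions~\ref{as:regular} and~\ref{as:index} hold with $k=1$. For small $h$ or $\eps_0$ the following bounds hold, with constants that also depend on $\Lambda$.
\begin{itemize}
\item[(a)] If $\|D_y^j\be\|\le\Lambda h^{s-j}$ for $j=0,1,2$ and some $s\ge2$, then $\|\cD\|_{L^2(\Theta)}\le Ch^{s-1/2}|\log h|^{3/2}$.
\item[(b)] If $\|\be\|\le\eps_0$ and $\|\be_{\xi\xi}\|\le\Lambda$, and $\be$ is merely continuous in the control inputs, then $\|\cD\|_{L^2(\Theta)}\le C\eps_0^{3/4}|\log\eps_0|^{3/2}$.
\item[(c)] For a multilinear table with any number of inputs, $\|\cD\|_{L^2(\Theta)}\le Ch^{3/2}|\log h|^{3/2}$.
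\end{itemize}
\end{corollary}

\begin{remark}
For fixed $\Lambda$, Chebyshev's inequality shows that the missions with error above a fixed multiple of $\eps_1$ have measure $O(h^{2\sigma}L^3)$. Thus an estimate of order $\eps_1$, such as that of \cite[Sec.~3]{CH} when its derivative terms do not vanish, can have the right order only on a small set of missions. The gain does not extend to the pointwise control error; see Section~\ref{sec:ex-table}.
\end{remark}

\subsection{Global Minimizers and Lipschitz Surrogates}

\begin{assumption}\label{as:global}
The dynamics satisfy $\|\bff(t,x,u,g)\|\le C(1+\|x\|)$ for $u\in U$ and $g$ in bounded sets. The control $\overline\bu$ is the only relaxed global minimizer of the true problem for the mission $\overline\theta$.
\end{assumption}

\begin{lemma}\label{lem:global}
Let Assumptions~\ref{as:regular}, \ref{as:surrogate}~(i)--(ii), and~\ref{as:global} hold. If $\Theta$ and $\eps_*$ are small enough, the surrogate problem has a relaxed global minimizer for each $\theta\in\Theta$. The state and QoI of every such minimizer are those of a nearby extremal.
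\end{lemma}

\begin{proof}
The states are uniformly bounded. The relaxed controls form a weak-$*$ compact set on which state and cost are continuous \cite{Warga}, so a minimizer exists. By Carath\'eodory's theorem and measurable selection, we may assume that each $\mu_t$ has at most $n_x+3$ atoms without changing the state, cost, or QoI. For a free terminal state and data Lipschitz in $x$, the nonsmooth maximum principle \cite[Ch.~5]{Clarke} then provides a costate satisfying \eqref{eq:extremal}.

As $\theta\to\overline\theta$ and $\eps_1\to0$, Gronwall's inequality shows that the costs converge uniformly over all controls to the true cost for $\overline\theta$. By uniqueness, the minimizers converge weak-$*$ to $\overline\bu$, and their states converge uniformly. Up to a term of order $\eps_1(1+\|\blambda\|)$, the costates solve linear equations whose bounded coefficients converge weak-$*$ to those for $\overline\blambda$. They therefore converge uniformly as well.
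\end{proof}

Thus Theorem~\ref{thm:main} applies to all global minimizers. Because its constant is polynomial in $\Lambda$, it also gives a result without any curvature condition. This covers, for example, ReLU networks and linear interpolants on unstructured meshes.

\begin{theorem}\label{thm:lipschitz}
Let Assumptions~\ref{as:regular}, \ref{as:index}, \ref{as:surrogate}~(i)--(ii), and~\ref{as:global} hold, with $\Theta$ and $\eps_*$ small enough. Let $\Theta'$ be the ball concentric with $\Theta$ and of half its radius. There is a measurable function $\cD'$ such that every relaxed global minimizer of the surrogate problem for $\theta\in\Theta'$ satisfies $\|\widehat\bx(t_f)-\bx(t_f;\theta)\|\le\cD'(\theta)$, and
\[
\|\cD'\|_{L^2(\Theta')}\le C\,\eps_1\,(\eps_0/\eps_1)^{\sigma/(2N+4)} .
\]
\end{theorem}

\begin{proof}
Let $\Lambda\ge1$, and mollify $\be$ in $\xi$ at the scale $\eps_1/\Lambda$. The resulting surrogate satisfies Assumption~\ref{as:surrogate} with $\psi=0$ and curvature $C\Lambda$. Let $\cD$ be its bound from Theorem~\ref{thm:main}, and put $\tau:=\eps_1\Lambda^{-1/2}$. The two surrogates differ by $O(\tau^2)$. So do their costs and terminal states, for every control.

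Let $\mathcal J(\mu)$ and $X(\mu)$ be the cost and terminal state for the mollified surrogate and the mission $\theta=(x_0,\eta)$. For a signed coordinate vector $n$, let $\mu_n$ minimize $\mathcal J-\tau n^TX$. This is the mollified problem for the mission $\theta_n:=(x_0,\eta-\tau n)\in\Theta$. If $\widehat\mu$ solves the original surrogate problem, then
\[
\mathcal J(\widehat\mu)\le\mathcal J(\mu_n)+C\tau^2,\qquad
\mathcal J(\mu_n)-\tau n^TX(\mu_n)\le\mathcal J(\widehat\mu)-\tau n^TX(\widehat\mu).
\]
Adding these inequalities gives $n^TX(\widehat\mu)\le n^TX(\mu_n)+C\tau$. By Lemma~\ref{lem:global} and the smooth dependence of the true solution on the mission,
\[
n^T\big(\widehat\bx(t_f)-\bx(t_f;\theta)\big)\le\cD(\theta_n)+C\tau .
\]
Summing the right-hand sides over $n$ gives a function $\cD'$ with norm at most $C\eps_1(\Lambda^{N+1}h^\sigma L^{3/2}+\Lambda^{-1/2})$. Now choose $\Lambda=h^{-\sigma/(N+2)}$.
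\end{proof}

\subsection{Lookup Tables and a Single Mission}

\begin{theorem}\label{thm:table}
Let Assumptions~\ref{as:regular} and~\ref{as:index}~(i) hold. Suppose that at most one input is a control, and that the reference inputs $\overline\by(t):=\BY_t(\overline a)$ satisfy
\begin{equation}\label{eq:turning}
|\overline\by_i'(t)|+|\overline\by_i''(t)|>0\qquad\mbox{for all } t\in\overline I,\ i=1,\dots,m .
\end{equation}
Let $\widehat\bg$ be a multilinear table as in Lemma~\ref{lem:surrogates}~(c). If $r_0$ and $h$ are small enough, then every nearby extremal for every $\theta\in\Theta$ satisfies
\[
\|\widehat\bz-\bz(\cdot\,;\theta)\|_\infty+|\widehat q-q(\theta)|\le Ch^{3/2}.
\]
\end{theorem}

\begin{proof}
Multilinear interpolation reproduces mixed quadratic terms. With $\psi_i$ from \eqref{eq:psi}, Taylor expansion on a cell therefore gives
\[
\be(t,y)=\tfrac12\sum_{i=1}^m\partial_i^2\bg_*(t,y)\,\psi_i(y_i)+O(h^3).
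\]
For $w=O(h)$ it follows that, with smooth coefficients $c_i$,
\[
\widehat H(t,z,\bu_*+w)-\cH(t,z)=\tfrac12w^TH_{uu}w+\sum_ic_i(t,z)\,\psi_i(y_i)+O(h^3),\qquad y=\by_*+(0,S_uw).
\]
The minimizers of the left-hand side are $O(h)$ by Step~1 of the proof of Lemma~\ref{lem:hamiltonian}. So are those of the leading terms on the right. Hence
\[
M(t,z)=\sum_iP_i\big(t,z,\by_{*,i}(t,z)\big)+O(h^3).
\]
Here $P_i(t,z,s)=c_i\psi_i(s)$ for a state input, and $P_i(t,z,s)=\min_{\|w\|\le Ch}\{\frac12w^TH_{uu}w+c_i\psi_i(s+S_uw)\}$ for the control input. Each $P_i$ is $O(h^2)$, is $Ch^2$-Lipschitz in $(t,z)$, and is $Ch$-Lipschitz in $s$. By mollification we may assume that it is smooth, with the same bounds. The function $K\psi$ has the same form, and so do $M^1$ and $M^2$.

Fix $a\in\cB$ and one such term $P$, with input $s(t):=\BY_{t,i}(a)$. Then
\[
\nabla_a\int_JP\,dt=\int_JP_s\,\nabla_a\BY_{t,i}\,dt+O(h^2),\qquad
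P_s\,s'(t)=\frac d{dt}P\big(t,\BZ_t(a),s(t)\big)+O(h^2).
\]
By \eqref{eq:turning}, for small $r_0$ we can split $\overline I$ into finitely many intervals on each of which $|s'|\ge c$ or $|s''|\ge c$, uniformly in $a$. The set $\{|s'|\le\sqrt h\}$ thus has measure $O(\sqrt h)$ and contributes $O(h^{3/2})$. Its complement in $J$ consists of boundedly many intervals, on which $1/s'$ and its total variation are $O(h^{-1/2})$. Integration by parts shows that these also contribute $O(h^{3/2})$.

Consequently, each $\Phi_J^\iota$ is the sum of a $Ch^{3/2}$-Lipschitz function and a Lipschitz function of size $O(h^3)$. Applying the divergence theorem to the second summand in \eqref{eq:Omega} gives $\Omega(a_0,r)\le C(h^{3/2}+h^3/r)$. Theorem~\ref{thm:stability} now applies with $r$ a sufficiently large multiple of $h^{3/2}$.
\end{proof}

\section{Examples and Lower Bounds}\label{sec:examples}

\subsection{The Hypersonic Vehicle}

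The model in \cite[Sec.~4]{CH} has as states the downrange $x_1$, the altitude $x_2$, the speed $v$, the flight path angle $\gamma$, the angle of attack $\alpha$, and the pitch rate. The control is the flap angle. The aerodynamic coefficients have two inputs, $\alpha$ and the flap angle. We check Lemma~\ref{lem:criterion} for a fixed flight duration and $v>0$.

The derivative $\alpha'$ is the pitch rate minus $\gamma'$, and $\gamma'$ does not depend on the pitch rate. Hence $S_x$ and $S_x\BA$ are independent. The lift coefficient has a nonzero derivative with respect to the flap angle, so $\BB_\gamma\ne0$. The $(x_1,x_2)$-components of $\BB$ vanish identically, whereas those of $\BA\BB-\BB'$ are
\[
\BB_v(\cos\gamma,\ \sin\gamma)+v\,\BB_\gamma(-\sin\gamma,\ \cos\gamma)\ne0 .
\]
The index is therefore one for every smooth objective and every extremal satisfying Assumption~\ref{as:regular}. Theorem~\ref{thm:main} applies with $\sigma=1/2$, and Theorem~\ref{thm:table} applies under \eqref{eq:turning}. We do not claim that Assumption~\ref{as:regular} holds for the particular trajectory computed in \cite{CH}.

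\subsection{Sharpness for Lookup Tables}\label{sec:ex-table}

On $I=(0,1)$ with $U=[-2,2]$, consider
\[
\min\ \eta^T\bx(1)+\int_0^1g(\bu)\,dt\qquad\mbox{s.t.}\quad\bx_1'=\bx_2,\quad\bx_2'=\bx_3,\quad\bx_3'=\bu,\quad\bx(0)=x_0,
\]
with $g_*(u)=u^2/2$ near $U$ and $q=\bx_3(1)$. The true optimal control is
\[
\bu(t)=-\eta_3-\eta_2(1-t)-\eta_1(1-t)^2/2
\]
as long as this polynomial is interior. Assumption~\ref{as:regular} then holds, and $k=1$ by Lemma~\ref{lem:criterion}.

If $g_*$ is interpolated linearly on $h\mathbb Z$, the optimal control is $\bu(t)$ rounded to the nearest node. Its pointwise error is thus of order $h$. With $S(s):=\operatorname{round}(s)-s$,
\[
\widehat q-q=h\int_0^1S\big(\bu(t)/h\big)\,dt .
\]
For $\bu\equiv h/4$ the error is $-h/4$. Hence the $L^2$ norm in Theorem~\ref{thm:main} cannot be replaced by a supremum, even for $k=1$.

Now let $\bu(t)=\beta_0+\beta_2(t-\beta_1)^2$, with $(\beta_0,\beta_1,\beta_2)$ near $(0,\frac12,1)$. These parameters are smooth coordinates for $\eta$. Substituting $s=\beta_2(t-\beta_1)^2/h$, and using that $S$ has the bounded primitive $-\frac12\operatorname{dist}(s,\mathbb Z)^2$, we obtain
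\[
\widehat q-q=\frac{h^{3/2}}{\sqrt{\beta_2}}\,T\Big(\frac{\beta_0}h\Big)+O(h^2),\qquad T(\tau):=\int_0^\infty\frac{S(\tau+s)}{\sqrt s}\,ds .
\]
The function $T$ is continuous and periodic, and
\[
T(0)=-\frac14\int_0^\infty\operatorname{dist}(s,\mathbb Z)^2s^{-3/2}\,ds<0 .
\]
The error has exact order $h^{3/2}$ at the central mission, and also in the mean square over any small fixed neighborhood of it. Thus Theorem~\ref{thm:table} is sharp, and Corollary~\ref{cor:rates}~(b) and~(c) are sharp up to the logarithm.

\subsection{The Exact Exponent for Linear Quadratic Problems}

For a linear quadratic true problem with constant coefficients, $D\BY_t=\mathsf Ce^{(t-t_0)\mathsf A}$, where $\mathsf A=\JJ\nabla_z^2\cH$ and $\mathsf C=D_z\by_*$. Hence $\ker D\BY_t=e^{-(t-t_0)\mathsf A}\ker\mathsf C$. At every single time, the implication in Assumption~\ref{as:index}~(ii) is therefore equivalent to the Kalman condition
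\begin{equation}\label{eq:kalman}
\ker\mathsf C+\mathsf A\ker\mathsf C+\dots+\mathsf A^k\ker\mathsf C=\real^N .
\end{equation}

\begin{theorem}\label{thm:lower}
Let the true problem be linear quadratic with constant coefficients, and let Assumptions~\ref{as:regular} and~\ref{as:index}~(i) hold. Suppose that $g$ is scalar, $\bff$ does not depend on $g$, and $l=l_0(x,u)+g$. Let $k\le\infty$ be the index. For all small $h>0$ and all $0<\eps_1\le h$, there is a surrogate satisfying Assumption~\ref{as:surrogate} with $\eps_0=h\eps_1$ and $\Lambda=1$ such that every measurable $\cD$ satisfying \eqref{eq:D} has
\[
\|\cD\|_{L^2(\Theta)}\ge c\,\eps_1h^{1/(2k)}.
\]
For $k=\infty$ the right-hand side is $c\,\eps_1$.
\end{theorem}

\begin{proof}
Let $\gamma>0$ be a small constant, to be fixed below. Divide $I$ into equal intervals $J_j$ of length comparable to $(\gamma h)^{1/k}$. Condition \eqref{eq:kalman} fails for $k-1$, so Taylor's formula provides unit vectors $\kappa_j$ with
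\[
\|\Pi_t\kappa_j\|\le C\gamma h\qquad\mbox{for } t\in J_j .
\]
For $k=\infty$ we use a single interval and a unit vector with $\Pi_t\kappa\equiv0$. Define bounded functions $p_j$ by $D\BY_t^Tp_j(t)=\kappa_j-\Pi_t\kappa_j$. For signs $s_j=\pm1$, set
\[
\be(t,y):=s_j\gamma\eps_0\sin\big(h^{-1}p_j(t)^T(y-\BY_t(\overline a))\big),\qquad t\in J_j .
\]
Then $\|\be_y\|\le C\gamma\eps_1$ and $\|\be_{yy}\|\le C\gamma$, so Assumption~\ref{as:surrogate} holds for small $\gamma$.

In the present setting,
\[
v_t(a)=\min_w\Big\{\tfrac12w^TH_{uu}w+\be\big(t,\BY_t(a)+(0,S_uw)\big)\Big\}.
\]
For small $\gamma$ this minimization is uniformly strongly convex, and its minimizer is $O(\gamma\eps_1)=O(\gamma h)$. Thus $\nabla v_t$ is uniformly Lipschitz and, for $t\in J_j$,
\begin{equation}\label{eq:cos}
\nabla v_t(a)=s_j\gamma\eps_1\Big(\kappa_j\cos\big(\kappa_j^T(a-\overline a)/h\big)+O(\gamma)\Big).
\end{equation}
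Fix $\gamma$ so that the last term has norm at most $1/4$.

The nearby extremals are described by $\ba'=\JJ\nabla v_t(\ba)$ and the boundary conditions. The associated shooting map is continuous and lies within $O(\eps_1)$ of $\vartheta$. By Brouwer's theorem, each mission $\vartheta(a)\in\Theta$ has a nearby extremal. Since $\nabla v_t$ is Lipschitz,
\[
\Big\|\int_I\nabla v_t(a)\,dt\Big\|\le\|\ba(t_f)-\ba(t_0)\|+C\|\ba-a\|_\infty\le C\,\cD\big(\vartheta(a)\big).
\]
Choose the signs independently and uniformly. For each $a$, the vectors $\int_{J_j}\nabla v_t(a)\,dt$ are independent, so the expected squared norm of their sum is at least the sum of their variances. As $h\to0$, the mean of the squared cosine in \eqref{eq:cos} over $\vartheta^{-1}(\Theta)$ tends to $1/2$, uniformly in $\kappa_j$. Therefore
\[
\mathbb E\int_{\vartheta^{-1}(\Theta)}\Big\|\int_I\nabla v_t(a)\,dt\Big\|^2da\ge c\,\eps_1^2\sum_j|J_j|^2\ge c\,\eps_1^2h^{1/k}.
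\]
Some choice of signs gives at least this value.
\end{proof}

\section{Conclusions and Future Work}

Near a nondegenerate extremal with index one, a surrogate with bounded curvature in its state inputs, or with table-like kinks, produces a root-mean-square error in the state, costate, and QoI that is bounded, up to a logarithm, by the geometric mean of its value error and its derivative error. For time-invariant linear quadratic problems with the component function added to the cost, the Kalman condition \eqref{eq:kalman} determines whether there is a gain and how large it is.

Several points remain open. We have not shown that the logarithm in \eqref{eq:main} is necessary. The exponent $1/(4k)$ for nonlinear problems with $k\ge2$, and the exponent in Theorem~\ref{thm:lipschitz}, are not claimed to be sharp. Active control or state constraints are not covered, and the constants are not explicit. A natural next step is to build the cancellation measured by \eqref{eq:Omega} into a computable criterion for refining surrogates.

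\begin{thebibliography}{GLPS88}

\bibitem[AKN06]{AKN} V.~I. Arnold, V.~V. Kozlov, and A.~I. Neishtadt. \emph{Mathematical Aspects of Classical and Celestial Mechanics}. Springer, third edition, 2006.

\bibitem[Bet10]{Betts} J.~T. Betts. \emph{Practical Methods for Optimal Control and Estimation Using Nonlinear Programming}. SIAM, second edition, 2010.

\bibitem[BS00]{BS} J.~F. Bonnans and A.~Shapiro. \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.

\bibitem[CCW99]{CCW} A.~Carbery, M.~Christ, and J.~Wright. Multidimensional van der Corput and sublevel set estimates. \emph{J. Amer. Math. Soc.}, 12:981--1015, 1999.

\bibitem[CD08]{CD} G.~Crippa and C.~De~Lellis. Estimates and regularity results for the DiPerna--Lions flow. \emph{J. Reine Angew. Math.}, 616:15--46, 2008.

\bibitem[CH25a]{CH} J.~R. Cangelosi and M.~Heinkenschloss. Sensitivity of optimal control solutions and quantities of interest with respect to component functions. arXiv:2506.10804, 2025.

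\bibitem[CH25b]{CH2} J.~R. Cangelosi and M.~Heinkenschloss. Sensitivity-driven adaptive surrogate modeling for simulation and optimization of dynamical systems. arXiv:2509.04651, 2025.

\bibitem[CJ10]{CJ} N.~Champagnat and P.-E. Jabin. Well posedness in any dimension for Hamiltonian flows with non BV force terms. \emph{Comm. Partial Differential Equations}, 35:786--816, 2010.

\bibitem[Cla83]{Clarke} F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.

\bibitem[DH93]{DH} A.~L. Dontchev and W.~W. Hager. Lipschitzian stability in nonlinear control and optimization. \emph{SIAM J. Control Optim.}, 31:569--603, 1993.

\bibitem[GG92]{GG} P.~G\'erard and F.~Golse. Averaging regularity results for PDEs under transversality assumptions. \emph{Comm. Pure Appl. Math.}, 45:1--26, 1992.

\bibitem[GLPS88]{GLPS} F.~Golse, P.-L. Lions, B.~Perthame, and R.~Sentis. Regularity of the moments of the solution of a transport equation. \emph{J. Funct. Anal.}, 76:110--125, 1988.

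\bibitem[GS02]{GS} A.~Greenleaf and A.~Seeger. Oscillatory and Fourier integral operators with degenerate canonical relations. \emph{Publ. Mat.}, Vol. Extra:93--141, 2002.

\bibitem[Mur78]{Murat} F.~Murat. Compacit\'e par compensation. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)}, 5:489--507, 1978.

\bibitem[War72]{Warga} J.~Warga. \emph{Optimal Control of Differential and Functional Equations}. Academic Press, 1972.

\end{thebibliography}

\end{document}
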